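# Cluster-based Distributed Optimization Is Communication-Optimal up to a Constant Factor on Every Planar Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a convex optimization problem over a network of agents that are coupled by sparse affine constraints and keep their costs and constraint weights private. A cluster-based solver handles each constraint on its own tree, which connects the agents that appear in it. We prove that on planar networks this architecture is optimal up to an absolute constant, link by link. The comparison is with all smooth time-invariant solvers that track small changes in the data, including those that mix several constraints in one signal. Cut-set arguments cannot give this result, since they lose a logarithmic factor already on grids. Our main tool is a theorem on sparse linear systems: if the unknowns are the edges of a planar graph and the equations sit at its vertices, then the solution space has a basis whose total diameter is linear in the number of edges. We obtain extensions to disk graphs and to graphs of bounded genus. We also show that linear network coding gains at most a constant factor over routing in undirected planar networks, for any number of multicast sessions.

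## 1. Introduction

Let $N$ agents $\mathcal V=\{1,\dots,N\}$ communicate over a connected undirected simple graph $\mathcal G=(\mathcal V,\mathcal E)$. Their task is to solve

$$
x^\star=\arg\min_x\ \sum_{i=1}^N f^i(x^i)\quad\text{subject to}\quad \sum_{i\in\mathcal C_k}[\mathsf w^i]_k\,x^i=\mathsf b_k,\qquad k=1,\dots,p. \tag{1}
$$

Agent $i$ controls $x^i\in\mathbb R^{n^i}$. Its convex cost $f^i$ and its weight matrix $\mathsf w^i\in\mathbb R^{p\times n^i}$ are private. The row $[\mathsf w^i]_k$ is zero unless $i$ belongs to the *cluster* $\mathcal C_k$ of constraint $k$. Economic dispatch, network resource allocation and distributed predictive control all lead to problems of this form.

Many distributed solvers give every agent a copy of all $p$ multipliers. Moradian and Kia [1] reduce this load by choosing, for each $k$, a connected subgraph $\mathcal G_k$ that contains $\mathcal C_k$, and confining the $k$th multiplier to it. Related designs appear in [2–4], where [2] and [4] use Steiner trees to select the subgraphs. These works economize within one architecture. They leave open whether a different architecture could use far fewer signals. The lower bounds of [5] count rounds on worst-case graphs and do not address this question. Classical bounds on the number of real-valued messages [6] apply to one cut of the network at a time.

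Network coding gives good reason to doubt that separate treatment of the constraints is optimal. For one multicast session in an undirected network, mixing messages gains at most a factor of two over routing on Steiner trees [7]. For many sessions, Braverman and He [8] show that the gain is unbounded, and that it is $O(\log N)$. A gain is now known even for two-terminal sessions [9]. It can be logarithmic in the number of sessions [10], and a strict gain occurs on planar graphs [11]. For two-terminal sessions, embeddings of planar metrics into $\ell_1$, such as that of [12], limit the gain through cut-set bounds. For larger clusters, cut-set bounds lose a factor of order $\log N$ on a square grid (Section 4). To our knowledge, $O(\log N)$ was the best available bound for general planar networks.

In this paper, we remove the logarithm. Suppose that a solver for (1), regular in the sense of Definition 3.1, uses $c_e$ scalar channels on each link $e$ of a planar network. We show that the subgraphs $\mathcal G_k$ can be chosen at random so that every link $e$ lies in $O(c_e)$ of them in expectation. The constant is independent of the graph, the clusters and the number of constraints.

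In summary, we make two contributions. (a) We prove that the cluster-based architecture is optimal up to a constant on every planar network and for every sparsity pattern (Theorem 3.1). (b) We prove that planar linear systems have solution bases of linear total diameter (Theorem 3.2). For a path, (b) is a property of minimal-span bases of linear codes [13]. It holds over every field and also bounds the gain of linear network coding.

## 2. Preliminaries

Let $G=(V,E)$ be a finite connected loopless multigraph with hop distance $d$. Balls and diameters are always measured with $d$. For $U\subseteq V$, we write $G[U]$ for the induced subgraph and $\partial U$ for the set of edges with exactly one end in $U$. We call $U$ connected if $G[U]$ is connected. A *packing* on a connected set $U$ assigns weights $\mu(S)\ge0$ to the sets $S\subseteq U$ so that each edge of $G[U]$ is cut by total weight at most one.

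We use two known results on planar graphs. The second is the dual form of the Okamura–Seymour theorem.

**Lemma 2.1** *(Padded partitions [14, 15]).* There is an absolute constant $\beta\ge1$ with the following property. For every planar $G$ and every $\Delta>0$, there is a random partition of $V$ into pieces of diameter at most $\Delta$ that splits any given ball of radius $\rho$ with probability at most $\beta\rho/\Delta$.

**Lemma 2.2** *(Exact packing for one face [16, 17]).* Let $G$ be drawn in the plane, let $U$ be connected, and fix a face of $G[U]$. Some packing on $U$ separates every two vertices of that face by total weight equal to their distance in $G[U]$.

Next, let $\mathbb F$ be a field. A *code on $U$* is a subspace $D\subseteq\mathbb F^I$ whose coordinates, called *terminals*, are each located at a vertex of $U$. An *information set* of a subspace is a set of coordinates onto which it projects bijectively. For $S\subseteq U$, let $D_S$ consist of the vectors of $D$ that vanish at all terminals outside $S$. Define

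$$
\lambda_D(S)=\dim D-\dim D_S-\dim D_{U\setminus S}.
$$

The following facts are standard. Part (ii) is the state space theorem for linear codes; see [18].

**Lemma 2.3** *(Connectivity of a code).*

(i) $\lambda_D$ is symmetric and submodular, and $\lambda_D(\emptyset)=0$. Moving one terminal across the cut changes $\lambda_D(S)$ by at most one.

(ii) Describe $D$ by two homogeneous linear systems with auxiliary variables, one containing the terminals in $S$ and the other containing the rest. The least possible number of auxiliary variables shared by the two systems is $\lambda_D(S)$.

(iii) Split the terminals as $I'\sqcup I''$. Let $D'$ be the projection of $D$ onto $I'$, and let $D''\subseteq\mathbb F^{I''}$ consist of the vectors of $D$ that vanish on $I'$. Then $\lambda_D\ge\lambda_{D'}+\lambda_{D''}$.

*Proof.* Let $\operatorname{rk}(S)$ be the dimension of the projection of $D$ onto the terminals in $S$. Then $\lambda_D(S)=\operatorname{rk}(S)+\operatorname{rk}(U\setminus S)-\operatorname{rk}(U)$, which gives (i).

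For (ii), a solution whose shared variables vanish has its terminal part in $D_S\oplus D_{U\setminus S}$. So at least $\lambda_D(S)$ variables are shared. Conversely, it suffices to share the class of the vector modulo this subspace.

For (iii), use $\dim D=\dim D'+\dim D''$ and $\dim D_S\le\dim D'_S+\dim D''_S$, together with the same inequality for $U\setminus S$. ∎

## 3. Optimality of Cluster-based Solvers

We first specify the solvers under comparison. We then give a cluster-based solver and show that no other one needs substantially fewer channels.

For the lower bound, we test a solver only on the costs $f^i(x^i)=\frac12\|x^i-a^i\|^2$. The private data of agent $i$ are then $\theta^i=(a^i,\mathsf w^i)$, where the rows $[\mathsf w^i]_k$ with $i\in\mathcal C_k$ are free. The graph, the clusters and $\mathsf b$ are public.

**Assumption 3.1** *(Nominal data).* Every cluster has at least two agents. At the nominal data $\theta_0$, the matrix $\mathsf W=[\mathsf w^1,\dots,\mathsf w^N]$ has full row rank, and $x^{i\star}\ne0$ for every agent that belongs to a cluster.

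Under this assumption, $x^\star(\theta)$ is smooth near $\theta_0$. A *channel* carries one real signal in one direction of one link. A *solver* has the form

$$
\dot\xi^i=F^i(\xi^i,y^i_{\rm in},\theta^i),\qquad y^i_{\rm out}=g^i(\xi^i,y^i_{\rm in},\theta^i),\qquad x^i=h^i(\xi^i,y^i_{\rm in},\theta^i), \tag{2}
$$

where $y^i_{\rm in}$ and $y^i_{\rm out}$ collect the signals entering and leaving agent $i$. The maps are $C^1$, and the signals contain no algebraic loop. The states $\xi^i$ may have any finite dimension, and the maps may be designed with full knowledge of $\theta_0$.

**Definition 3.1** *(Regular solver).* A solver is *regular* if, for the data $\theta_0$, it has an equilibrium with output $x^\star(\theta_0)$ whose linearization $\dot{\tilde\xi}=\mathsf A\tilde\xi+\mathsf B\tilde\theta$ satisfies two conditions.

1. For every constant $\tilde\theta$, all solutions converge.
2. For some fixed matrices $\mathsf R^i$, the solution with $\tilde\xi^i(0)=\mathsf R^i\tilde\theta^i$ has an output that tends to $\frac{\partial x^\star}{\partial\theta}(\theta_0)\,\tilde\theta$.

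**Remark 3.1** *(Scope).* Regularity means that the solver tracks a small change of the data to first order, possibly after a local reset. Suppose a solver is correct for nearby data and its Jacobian is Hurwitz. Then it is regular with $\mathsf R^i=0$, by the implicit function theorem. The same holds for solvers that conserve fixed linear quantities, as in [1], and are correct and exponentially stable on one level set of them. Time-varying solvers are excluded because they can time-share a channel, so a channel count does not measure their communication.

A *cluster-based design* is a choice of trees $\mathcal G_k=(\mathcal V_k,\mathcal E_k)$ in $\mathcal G$ with $\mathcal C_k\subseteq\mathcal V_k$. Its *load* $n_e$ is the number of trees that contain link $e$.

To obtain a solver from a design, orient the links and let $\sigma_{ie}\in\{0,\pm1\}$ be the incidence matrix. Split $\mathsf b_k=\sum_{i\in\mathcal V_k}\mathsf b^i_k$, and let each agent choose $\rho^i>0$. For $i\in\mathcal V_k$, put

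$$
r^i_k=[\mathsf w^i]_kx^i-\mathsf b^i_k-\sum_{e\in\mathcal E_k}\sigma_{ie}z_{k,e},\qquad v^i_k=\nu^i_k+\rho^ir^i_k .
$$

The augmented Lagrangian flow, in the style of [1, 19], is

$$
\dot\nu^i_k=r^i_k,\qquad \dot z_{k,e}=\sum_{i\in\mathcal V_k}\sigma_{ie}v^i_k,\qquad \dot x^i=-\nabla f^i(x^i)-\sum_{k:\,i\in\mathcal V_k}[\mathsf w^i]_k^\top v^i_k. \tag{3}
$$

One end of $e\in\mathcal E_k$ stores and transmits $z_{k,e}$, and the other end returns its $v^i_k$. Thus (3) uses $2n_e$ channels on link $e$. The standard proof of the next statement is in Appendix B.

**Proposition 3.1** *(Convergence of (3)).* Let the costs be convex with locally Lipschitz gradients, and let (1) have a minimizer. Then, from every initial state, $x(t)$ converges to a minimizer. Under Assumption 3.1, (3) is regular.

We can now state the main result. The absolute constant $\kappa$ is that of Theorem 3.2 below.

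**Theorem 3.1** *(Cluster-based designs are optimal on planar networks).* Let $\mathcal G$ be planar and let Assumption 3.1 hold. Suppose that some regular solver uses $c_e$ channels on each link $e$. Then the following hold.

(a) For all link prices $\pi_e\ge0$, some cluster-based design satisfies $\sum_e\pi_en_e\le2\kappa\sum_e\pi_ec_e$.

(b) Some random cluster-based design satisfies $\mathbb E[n_e]\le2\kappa c_e$ for every link $e$.

(c) Some fixed cluster-based design satisfies $n_e\le12\kappa c_e+\log_2(4N)$ for every link. In the same design, each agent $i$ stores at most $12\kappa\sum_{e\ni i}c_e+\log_2(4N)$ multipliers.

The proof rests on a statement about linear systems. Give each vertex $v$ of a multigraph $G=(V,E)$ a subspace $K_v\subseteq\mathbb F^{\partial\{v\}}$, and let

$$
K=\{z\in\mathbb F^E:\ z|_{\partial\{v\}}\in K_v\ \text{ for all }v\in V\}. \tag{4}
$$

The *diameter* of a nonzero $z$ is the diameter of the set of ends of the edges in its support.

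**Theorem 3.2** *(Short bases of planar linear systems).* There is an absolute constant $\kappa$ such that, for every field and every connected planar $G$, the space $K$ has a basis whose diameters sum to at most $\kappa|E|$.

The proof is in Appendix A. Lemma 2.1 alone shows that only $O(|E|/r)$ basis vectors need diameter larger than $r$. Summing this over all scales costs a logarithm, because the same edges are charged at every scale. We avoid this by constructing a potential that starts at $|E|$, never increases when regions are merged, and pays for the long basis vectors as they appear.

### 3.1 From short bases to Steiner trees

Give each agent $i\in\mathcal C_k$ a terminal $t^i_k$, and define the *balance code*

$$
Z=\Big\{t:\ \sum_{i\in\mathcal C_k}t^i_k=0\ \text{ for all }k\Big\}.
$$

A *wire* is a scalar variable shared by two agents. A *wiring* of $Z$ assigns to each agent homogeneous linear equations in its terminals, its wires and some private variables, so that the joint solution space projects onto $Z$.

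**Lemma 3.1** *(Solvers yield wirings).* A regular solver with $c_e$ channels on each link $e$ yields a wiring of $Z$ with $2c_e$ wires on link $e$.

*Proof.* Let $\mathsf R=\operatorname{Blkdiag}(\mathsf R^i)$, and consider the equations

$$
\mathsf A\tilde\xi+\mathsf B\tilde\theta=0,\qquad \tilde\xi-\mathsf R\tilde\theta=\mathsf A\eta \tag{5}
$$

in the unknowns $(\tilde\theta,\tilde\xi,\eta)$. Linearizing (2) shows that each of the two equations splits into local equations with one wire per channel. The linearized output $\tilde x^i$ is a local function of the variables of the first equation.

All solutions of $\dot{\tilde\xi}=\mathsf A\tilde\xi$ converge, so $\ker\mathsf A\cap\operatorname{range}\mathsf A=\{0\}$. Hence (5) determines at most one $\tilde\xi$ for each $\tilde\theta$. The limit of the trajectory in condition 2 of Definition 3.1 satisfies (5), because the velocity of that trajectory stays in $\operatorname{range}\mathsf A$. Therefore (5) is solvable for every $\tilde\theta$, and it forces $\tilde x=\frac{\partial x^\star}{\partial\theta}\tilde\theta$.

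Add the local equations $\tilde x^i=0$ and $t^i_k=[\tilde{\mathsf w}^i]_kx^{i\star}$. The linearized KKT conditions of (1) are

$$
\tilde x-\tilde a+\tilde{\mathsf W}^\top\nu^\star+\mathsf W^\top\tilde\nu=0,\qquad \mathsf W\tilde x+\tilde{\mathsf W}x^\star=0 .
$$

If $\tilde x=0$, the second condition gives $t\in Z$. Conversely, let $t\in Z$. Since $x^{i\star}\ne0$, some admissible $\tilde{\mathsf W}$ produces $t$. With $\tilde a=\tilde{\mathsf W}^\top\nu^\star$, the unique solution of the linearized conditions is $(\tilde x,\tilde\nu)=0$. ∎

**Proposition 3.2** *(Length of a wiring).* Let $H$ be a connected planar graph whose vertices include the agents, with positive edge lengths and distance $d_H$. Let $\operatorname{mst}_H(\mathcal C_k)$ be the length of a minimum spanning tree of $(\mathcal C_k,d_H)$. Over any field, every wiring of $Z$ satisfies

$$
\sum_k\operatorname{mst}_H(\mathcal C_k)\le\kappa\sum_{\text{wires }ij}d_H(i,j).
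$$

*Proof.* By continuity and scaling, we may assume that the lengths are integers. Fix an integer $M\ge1$, and route each wire along a shortest path of $H$. Replace each traversal of an edge of length $l$ by its own path of $Ml$ unit edges, with equality constraints at the intermediate vertices. Represent each terminal by a pendant edge whose leaf is unconstrained, and eliminate the private variables.

This gives a system (4) on a planar multigraph with $M\sum d_H(i,j)+\sum_k|\mathcal C_k|$ edges. Apply Theorem 3.2 to each component, and project the basis vectors onto the terminals. The projections span $Z$, and their $d_H$-diameters sum to at most

$$
\kappa\sum_{\text{wires }ij} d_H(i,j)+\frac{\kappa}{M}\sum_k|\mathcal C_k| .
$$

For $\rho\ge0$, join two members of $\mathcal C_k$ if their distance is at most $\rho$. Let $N_k(\rho)$ be the number of resulting components. Summing the terminals of constraint $k$ over each of its components, for all $k$, maps $Z$ onto a space of dimension $\sum_k(N_k(\rho)-1)$. This map annihilates every vector of $Z$ of diameter at most $\rho$. So at least $\sum_k(N_k(\rho)-1)$ of the spanning vectors have diameter greater than $\rho$.

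Kruskal's algorithm gives $\int_0^\infty(N_k(\rho)-1)\,d\rho=\operatorname{mst}_H(\mathcal C_k)$. Integrate over $\rho$ and let $M\to\infty$. ∎

*Proof of Theorem 3.1.* For positive prices, apply Lemma 3.1 and Proposition 3.2 to $H=\mathcal G$ with lengths $\pi_e$. Replace the edges of each minimum spanning tree by shortest paths and remove cycles. This proves (a) for positive prices, and zero prices follow by continuity.

If (b) failed, a hyperplane would strictly separate $2\kappa c$ from the sum of $\mathbb R_{\ge0}^{\mathcal E}$ and the convex hull of the load vectors. Its normal would be a nonnegative price vector that contradicts (a).

For (c), draw the trees independently from their marginal distributions in (b). Each link load and each multiplier count is then a sum $Y$ of independent indicators. Its mean is at most $2\kappa c_e$ or $2\kappa\sum_{e\ni i}c_e$, respectively. The Chernoff bound gives $\Pr[Y\ge R]\le2^{-R}$ for $R\ge6\,\mathbb E Y$. There are fewer than $4N$ such sums, so a union bound proves (c). ∎

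### 3.2 Other networks and network codes

In [1], the links are determined by communication disks. The resulting graph need not be planar, but the following corollary covers it when the ranges are equal.

**Corollary 3.1** *(Disk graphs and bounded genus).* Let Assumption 3.1 hold, and let a regular solver use $c_e$ channels on each link $e$.

(a) If $\mathcal G$ is a unit disk graph in the plane, some cluster-based design has $\sum_k|\mathcal V_k|=O(\sum_ec_e)$ multiplier copies in total.

(b) If $\mathcal G$ has genus $\mathsf g$, parts (a) and (b) of Theorem 3.1 hold with $2\kappa$ replaced by $O(\log(\mathsf g+2))$.

*Proof.* A unit disk graph has a planar spanning subgraph $H$ that stretches hop distances by at most an absolute constant [20]. Apply Proposition 3.2 to $H$ and use $|\mathcal V_k|\le2|\mathcal E_k|$. This gives (a).

For any positive lengths, a graph of genus $\mathsf g$ has a random noncontracting embedding into a planar graph $H$ with expected stretch $O(\log(\mathsf g+2))$ [21]. Apply Proposition 3.2, take expectations, and conclude as in the proof of Theorem 3.1. ∎

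**Corollary 3.2** *(Linear coding gain).* Consider any number of multicast sessions with independent messages in an undirected planar network. Suppose that a linear network code, over any field and with any block length, delivers the messages using $c_e$ symbols on link $e$. Then fractional routing on Steiner trees delivers them using at most $\kappa c_e$ symbols on each link $e$.

*Proof.* Let each message symbol define a cluster, consisting of its source and receivers. The encoding and decoding equations are local, with one wire per transmitted symbol. They describe the code in which the terminals of each cluster are equal, and the dual of this code is $Z$. By the duality theorem for normal realizations [18], orthogonal complements of the local constraints, with a sign change on each wire, form a wiring of $Z$. Apply Proposition 3.2 and the separation argument above. ∎

## 4. Examples

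Our first example shows that Theorem 3.1 is beyond the reach of cut-set bounds. These bounds ask for one channel across a cut for each cluster that the cut splits.

Take the grid $\{0,\dots,n-1\}^2$ with $n=4^J$. For $1\le j<J$, consider the points whose two coordinates are both congruent to $2^{j-1}$ modulo $2^j$. Divide them into $4^j$ clusters according to their residues modulo $4^j$. Each such cluster has $(n/4^j)^2$ points at mutual distance at least $4^j$, so a tree containing it has at least $n^2/(2\cdot4^j)$ edges. By Theorem 3.1(a), every regular solver needs $\Omega(n^2\log n)$ channels.

Yet 11 channels per link, or $O(n^2)$ in total, satisfy all cut-set bounds. There are fewer than $n$ clusters, so only cuts $S$ with $|\partial S|<n$ need checking. For such a cut, some row and some column are uncut, and we may assume that they lie outside $S$. A component of $S$ with $l$ boundary edges then fits in an $l\times l$ box, since each row and column that it meets contains one of these edges.

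At most $4l/3$ clusters have $4^j\le l$. The points of all other clusters lie on a square lattice of spacing greater than $\sqrt l/2$, so the box contains at most $(2\sqrt l+1)^2\le9l$ of them. Each point belongs to at most one cluster. Hence the component meets at most $11l$ clusters, and summing over the components proves the claim.

Our second example shows that Theorem 3.2 fails for general graphs. Let (4) express flow conservation on a connected cubic graph of girth $\Omega(\log|E|)$. Then $\dim K>|E|/3$. Every nonzero solution contains a cycle in its support, so it has diameter $\Omega(\log|E|)$. Every basis therefore has total diameter $\Omega(|E|\log|E|)$.

## 5. Conclusions

We proved that, on a planar network, assigning one tree to each coupling constraint is within a constant factor of every regular solver. This holds for all link prices, and in expectation on every link at once. The proof reduces the question to the existence of short bases for planar linear systems.

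The constant is large, and the result concerns the number of signals rather than the speed of convergence. Our argument uses linear algebra in an essential way and does not cover nonlinear protocols over finite alphabets. Extending it to such protocols, and to all networks that exclude a fixed minor, remains open.

## Appendix A

We prove Theorem 3.2. Fix a plane drawing of $G$ and put $T=|E|$. Let $K_{<r}$ be the span of the vectors of $K$ of diameter less than $r$. Let $K(U)$ consist of the vectors of $K$ supported on the edges of $G[U]$.

We use the absolute constants

$$
\alpha=80\beta,\qquad \gamma=2^u\ge16\alpha\beta,\qquad q=u+5,
$$

where $u$ is the least integer satisfying the middle inequality.

### A.1 A potential

For a code $D$ on a connected set $U$, define

$$
\Phi_U(D)=\max_\mu\sum_{S\subseteq U}\mu(S)\lambda_D(S),
$$

where the maximum is over all packings on $U$.

A *partial solution* on $U$ assigns values to the edges that meet $U$ and satisfies the constraints at all vertices of $U$. Restricting the partial solutions to $\partial U$ gives the *boundary code* $D^U$. Each of its terminals is located at the end of the edge that lies in $U$. Put $\Phi(U)=\Phi_U(D^U)$. For a partition $\mathcal P$ of $V$ into connected *cells*, let

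$$
\Psi(\mathcal P)=\sum_{U\in\mathcal P}\Phi(U)+\#\{\text{edges joining different cells}\}.
$$

**Lemma A.1** *(Merging).* Let a connected set $U$ be partitioned into connected sets $U_l$. Let $F$ be the set of edges joining different $U_l$, and locate each edge of $F$ at one of its ends. For $P,M\subseteq F$, let $D$ be the code of restrictions to $\partial U\cup M$ of the partial solutions on $U$ that vanish on $P$. Then

$$
\Phi_U(D)\le|F|+\sum_l\Phi(U_l).
$$

In particular, $\Psi$ does not increase under coarsening, and $0\le\Psi\le T$.

*Proof.* Fix $S\subseteq U$. Describe each $D^{U_l}$ by two systems as in Lemma 2.3(ii), and group all the systems by side. The two groups share their auxiliary variables and the values on $F\cap\partial S$. Setting an edge of $P$ to zero, or copying an edge of $M$ to a terminal, requires no further shared variable. Hence

$$
\lambda_D(S)\le|F\cap\partial S|+\sum_l\lambda_{D^{U_l}}(S\cap U_l).
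$$

A packing on $U$ induces a packing on each $U_l$, so summing proves the inequality. Taking $P=M=\emptyset$ gives monotonicity. The partition into singletons has $\Psi=T$. ∎

The next lemma uses the chord decomposition of circular metrics [22].

**Lemma A.2** *(A common optimal packing).* Fix a connected set $U$ and a face of $G[U]$. The packing of Lemma 2.2 attains $\Phi_U(D)$ for every code $D$ whose terminals all lie on that face.

*Proof.* In any packing, replace each set $S$ by its components. Then replace each such component $S'$ by the components of $U\setminus S'$. This preserves the weight cutting each edge. By Lemma 2.3(i), it does not decrease $\sum\mu\lambda_D$. It also does not decrease the weight separating any pair of vertices.

We may thus assume, for all packings considered, that both $S$ and $U\setminus S$ are connected whenever $\mu(S)>0$. List the vertices $v_1,\dots,v_n$ of the face in order of first appearance on its boundary walk. By planarity, each such $S$ meets this list in a cyclic interval.

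Put $\Lambda(i,j)=\lambda_D(\{v_{i+1},\dots,v_j\})$ for $0\le i\le j\le n$. For $1\le i<j\le n$, submodularity gives

$$
w_{ij}:=\tfrac12\big[\Lambda(i-1,j-1)+\Lambda(i,j)-\Lambda(i-1,j)-\Lambda(i,j-1)\big]\ge0 .
$$

The sum of $w_{ij}$ over the pairs separated by $\{v_{a+1},\dots,v_b\}$ telescopes to

$$
\tfrac12\big[2\Lambda(a,b)+\Lambda(0,a)-\Lambda(a,n)+\Lambda(b,n)-\Lambda(0,b)\big]=\Lambda(a,b),
$$

where the last step uses the symmetry of $\lambda_D$. Therefore

$$
\sum_S\mu(S)\lambda_D(S)=\sum_{i<j}w_{ij}\,\mu\{S:\ S\text{ separates }v_i,v_j\}\le\sum_{i<j}w_{ij}\,d_{G[U]}(v_i,v_j).
$$

Equality holds for the packing of Lemma 2.2. ∎

We now show that merging a thin region lowers the potential in proportion to the number of long solutions that the region contains.

**Lemma A.3** *(Gain in a thin region).* Let $s\ge1$ be an integer. In the setting of Lemma A.1, suppose that every $U_l$ has diameter at most $s$. Suppose also that every vertex of $U$ is within distance $2s$ in $G[U]$ of one fixed face, and that all but $\tau$ terminals of $D^U$ lie on that face. Put

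$$
n(U)=\dim\big(K(U)/(K(U)\cap K_{<\alpha s})\big).
$$

Then

$$
|F|+\sum_l\Phi(U_l)-\Phi(U)\ \ge\ s\,\big(n(U)-4\tau\big).
$$

*Proof.* *Removing short solutions.* Let $Y_0\subseteq Y\subseteq\mathbb F^F$ be the projections of $K(U)\cap K_{<\alpha s}$ and of $K(U)$. The kernel of the projection of $K(U)$ is $\bigoplus_lK(U_l)$, which lies in $K_{<\alpha s}$. Hence $\dim Y/Y_0=n(U)$. Choose an information set $P_0$ of $Y_0$ and extend it to an information set $P_0\sqcup I$ of $Y$. Then $|I|=n(U)$.

Apply Lemma 2.1 with $\Delta=\alpha s/4=20\beta s$. It gives a partition in which, for at least half of the edges of $I$, the ball of radius $10s$ around the edge's location lies in one piece. Call this set of edges $I'$. Put $P=P_0\cup(I\setminus I')$, and let $Y'$ be the subspace of $Y$ that vanishes on $P$. Then $I'$ is an information set of $Y'$.

No nonzero $y\in Y'$ has all its nonzero coordinates located in one piece. To see this, lift such a $y$ to $K(U)$, and set the lift to zero inside each $U_l$ that does not meet the support of $y$. The result is still a lift, and its diameter is at most $\alpha s/4+2s+2<\alpha s$. So $y\in Y_0$. Since $y$ vanishes on $P_0$, it is zero.

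*Choosing terminals.* For a piece $B$, let $I_B$ be the set of edges of $I'$ located in $B$. The vectors of $Y'$ that vanish on $I'\setminus I_B$ form a space of dimension $|I_B|$. By the preceding paragraph, this space projects injectively onto some set $M_B\subseteq F$ of $|I_B|$ edges located outside $B$. Put $M=I'\cup\bigcup_BM_B$, so that $|M|\le2|I'|$.

Let $D$ be the code of Lemma A.1 for these $P$ and $M$. Its projection onto $\partial U$ is $D^U$, because any partial solution can be made to vanish on $P$ by adding a vector of $K(U)$. Its vectors that vanish on $\partial U$ form the code $D''=Y'|_M$.

For each nonempty $I_B$ and each integer $0\le t<10s$, let $S_{B,t}$ be the set of vertices of $U$ within distance $t$ of the locations of $I_B$. Every edge of $G[U]$ cut by $S_{B,t}$ has both ends in $B$, at distances $t$ and $t+1$ from these locations. So these sets, with unit weights, form a packing.

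A vector of $D''$ supported in $S_{B,t}$ vanishes on $I'\setminus I_B$ and on $M_B$, and hence is zero. The vectors of $D''$ supported outside $S_{B,t}$ have codimension at least $|I_B|$. Thus $\lambda_{D''}(S_{B,t})\ge|I_B|$, and

$$
\Phi_U(D'')\ge10s|I'|.
$$

*Adding the two contributions.* Move all terminals of $D$ to the fixed face. At most $\tau+|M|$ terminals move, each along a path of length at most $2s$. By Lemma 2.3(i), this changes each of $\Phi_U(D)$, and the sum $\Phi_U(D^U)+\Phi_U(D'')$, by at most $2s(\tau+|M|)$.

After the move, one packing is optimal for all three codes, by Lemma A.2. Lemma 2.3(iii) therefore gives, for the original locations,

$$
\Phi_U(D)\ \ge\ \Phi(U)+\Phi_U(D'')-4s(\tau+|M|)\ \ge\ \Phi(U)+2s|I'|-4s\tau .
$$

Lemma A.1 and $2|I'|\ge n(U)$ complete the proof. ∎

### A.2 Cutting narrow branches

As in [14], we obtain thin regions by slicing the graph according to the distance from a root. A slice may have many holes, while Lemma A.3 allows only one face. The next lemma lets us close these holes at a total cost of $O(T)$ over all scales.

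Fix a root $o$, and call $d(o,v)$ the *height* of $v$. For $t\ge1$, let $E_t$ be the set of edges between heights $t-1$ and $t$. A *cap* of height $t$ is a component $H$ of the subgraph induced by the vertices of height at least $t$. Its *width* $\omega(H)$ is the diameter of its set of vertices of height $t$.

The caps form a forest under inclusion. The sets $\partial H\subseteq E_t$ are pairwise disjoint. A child $H'$ of $H$ satisfies

$$
\omega(H')\le\omega(H)+2, \tag{A.1}
$$

because each lowest vertex of $H'$ is adjacent to a lowest vertex of $H$. A *chain* is a nested sequence of caps of consecutive heights.

Fix an integer $\zeta$. For $j\ge0$ and $s=2^j$, call a cap $H$ of height $t>s$ *$j$-critical* if

- $t\equiv\zeta\pmod s$,
- $\omega(H)\le2\gamma s$, and
- its ancestor of height $t-s$ has width at least $\alpha s/2$.

For each such $H$, choose a family of caps that meets every chain from $H$ to height $t+s$, with minimum total weight $\sum|\partial H'|$. The family may contain $H$ itself. Let $X_j$ be the union of the sets $\partial H'$ over all these families, and put $X_{\ge j}=\bigcup_{i\ge j}X_i$.

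**Lemma A.4** *(Total cost of the cuts).* For every $\zeta$, we have $\sum_j2^j|X_{\ge j}|\le4qT$.

*Proof.* We construct a multiset of chains in which each cap $H$ occurs exactly $|\partial H|$ times. Proceed from the leaves of the forest. Among the chains that start at children of $H$, extend to $H$ the $|\partial H|$ chains that reach highest. If there are too few, extend all of them and add copies of the one-term chain $H$.

Let $m(H,t')$ count the chains that contain $H$ and reach height $t'$. If $t'$ is the height of $H$, then $m(H,t')=|\partial H|$. For larger $t'$,

$$
m(H,t')=\min\Big\{|\partial H|,\ \sum_{H'\text{ child of }H}m(H',t')\Big\}.
$$

The minimum weight of a family separating $H$ from height $t'$ obeys the same recursion, so the two quantities are equal.

Consequently, $\sum_j2^j|X_j|$ is at most the total charge under the following rule. A chain is charged $s=2^j$ for each $j$-critical cap in it, of height $t$ say, such that the chain reaches height $t+s$. We show that a chain of $L$ caps is charged at most $2qL$. Write $\omega(t)$ for its width at height $t$.

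Only scales $s<L$ occur. For each of them, list the charged heights as $t_1<t_2<\cdots$. The first two, summed over all scales, cost at most $4L$.

For $i\ge3$, we have $t_{i-2}+s\le t_i-s$. Let $t^*$ be the first height at or above $t_{i-2}+s$ with $\omega(t^*)\ge\alpha s/2$. Then $t^*\le t_i-s$. Consider the $s$ heights in $[t^*-s,t^*)\subseteq[t_{i-2},t_i)$. By (A.1), each has width at least $\alpha s/2-2s\ge s$. Each also has width at most $4\gamma s$, because it is either within $s$ steps above $t_{i-2}$ or has width below $\alpha s/2$.

Distribute the charge $s$ equally among these heights. A given height receives at most two units per scale. It receives charge from at most $u+3$ scales, since $\omega/(4\gamma)\le s\le\omega$. The chain is thus charged at most $(4+2(u+3))L=2qL$.

The lengths of the chains sum to at most $T$. Hence $\sum_j2^j|X_j|\le2qT$, and a geometric sum gives the claim. ∎

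### A.3 Proof of Theorem 3.2

Choose a basis of $K$ greedily by diameter. For every $r$, its vectors of diameter less than $r$ then span $K_{<r}$. Let $m_j$ count its vectors with diameter in $[\alpha2^j,\alpha2^{j+1})$. The total diameter is at most

$$
\alpha T+2\alpha\sum_{j=0}^J2^jm_j, \tag{A.2}
$$

where $2^J$ exceeds the diameter of $G$.

*Step 1: nested partitions.* For $0\le i\le J+q+u$, draw a partition from Lemma 2.1 with $\Delta=2^i$. Let $\Sigma_j$ be the set of edges cut by at least one partition of index $i\ge j$. Independently, draw $\zeta$ uniformly modulo $2^{J+q}$. For $0\le j\le J+q$, define $X_j$ as above, and let

$$
\Gamma_j=\bigcup_{t\equiv\zeta\ (\mathrm{mod}\ 2^j)}E_t .
$$

Let $\mathcal P_j$ be the partition into components of $G-(\Sigma_{j+u}\cup\Gamma_j\cup X_{\ge j})$. For $j<0$, let it be the partition into singletons. These partitions become coarser as $j$ increases. A cell of $\mathcal P_j$ has diameter at most $\gamma2^j$ and occupies at most $2^j$ consecutive heights.

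In Steps 2–4, fix $0\le j\le J$ and put $s=2^j$. For a subspace $N\subseteq K$, write

$$
[N]=\dim\big((N+K_{<\alpha s})/K_{<\alpha s}\big).
$$

*Step 2: capturing the basis vectors.* Call a component $R$ of $G-\Sigma_{j+u}$ *safe* if no edge of $\Sigma_{j+q+u}\cup\Gamma_{j+q}$ has both ends within distance $2s$ of $R$. Put $N_j=\bigoplus_{R\text{ safe}}K(R)$.

Take a basis vector counted by $m_j$, and an end $v$ of an edge in its support. The ball of radius $2\alpha s$ around $v$ contains an edge of $\Sigma_{j+u}$ with probability at most $4\alpha\beta/\gamma\le1/4$. The ball of radius $2\gamma s$ around $v$ contains an edge of $\Sigma_{j+q+u}$ with probability at most $4\beta/2^q\le1/8$. It contains an edge of $\Gamma_{j+q}$ with probability at most $4\gamma/2^q=1/8$.

If none of these events occurs, the vector lies in $N_j$. The $m_j$ vectors are independent modulo $K_{<\alpha s}$, so

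$$
m_j\le2\,\mathbb E[N_j]. \tag{A.3}
$$

*Step 3: slicing by height.* Let $Y_{t,i}$ be the projection onto $E_t$ of the space of vectors of $K$ that vanish on $\Sigma_i$. These spaces increase with $i$, have dimension at most $|E_t|$, and do not depend on $\zeta$. Define

$$
\delta_j=\sum_{t\equiv\zeta\ (\mathrm{mod}\ 2^j)}\big(\dim Y_{t,j+u}-\dim Y_{t,j}\big).
$$

Averaging over $\zeta$ and telescoping in $j$ gives

$$
\sum_{j=0}^J2^j\,\mathbb E\delta_j\le uT. \tag{A.4}
$$

The vectors $z\in N_j$ with $z|_{E_t}\in Y_{t,j}$ for all $t\equiv\zeta\pmod s$ form a subspace of codimension at most $\delta_j$. For such a $z$ and each such $t$, choose a solution that vanishes on $\Sigma_j$ and agrees with $z$ on $E_t$. Keep only its parts in those components of $G-\Sigma_j$ that contain an edge of $E_t$ on which $z$ is nonzero.

These components lie in safe components and have diameter at most $s$. None of them contains edges of two different sets $E_t$ in $\Gamma_j$, since that would require diameter at least $s+1$. Subtracting the retained parts therefore changes $z$ by an element of $N_j\cap K_{<\alpha s}$ and makes it vanish on $\Gamma_j$.

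Requiring it also to vanish on $X_{\ge j}$ costs at most $|X_{\ge j}|$ further dimensions. Each remaining vector is a sum of vectors in spaces $K(Q)$, where $Q\in\mathcal P_j$ lies in a safe component. Let $\mathcal Q_j$ be the family of these cells that have diameter at least $\alpha s$. For the other cells, $K(Q)\subseteq K_{<\alpha s}$. Hence

$$
[N_j]\le\delta_j+|X_{\ge j}|+\Big[\sum_{Q\in\mathcal Q_j}K(Q)\Big]. \tag{A.5}
$$

*Step 4: closing the holes.* Fix $Q\in\mathcal Q_j$, and let its heights lie in $[t,t+s)$ with $t\equiv\zeta\pmod s$. Since $Q$ has diameter greater than $2s$, we have $t\ge1$. Let $\bar Q$ be the set of vertices all of whose paths to $o$ meet $Q$. Thus $\bar Q$ is obtained by adding to $Q$ the components of $G-Q$ that do not contain $o$. Let $U_Q$ be the component of $G[\bar Q]-X_{\ge j}$ that contains $Q$. We establish three properties.

(P1) *All heights in $U_Q$ lie in $[t,t+2s)$.*

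A shortest path from $\bar Q$ to $o$ meets $Q$, which gives the lower bound. Suppose that $v\in U_Q$ has height at least $t+2s$, and let $H\ni v$ be the cap of height $t+s$. This cap is connected and disjoint from $Q$, so it lies in $\bar Q$. Each of its lowest vertices is then within distance $s$ of $Q$, and $\omega(H)\le\gamma s+2s\le2\gamma s$.

The ancestor of $H$ of height $t$ contains $Q$. Its width is therefore at least $\alpha s-2s\ge\alpha s/2$, and $H$ is $j$-critical. Hence some cap $H'$ with $v\in H'\subseteq H$ has $\partial H'\subseteq X_j$. This separates $v$ from $Q$ in $G-X_{\ge j}$, a contradiction.

(P2) *Every vertex of $U_Q$ is within distance $2s$ in $G[U_Q]$ of the face that contains $o$. Every edge of $\partial U_Q\setminus X_{\ge j}$ lies in that face.*

An edge of $\partial U_Q\setminus X_{\ge j}$ leaves $\bar Q$. Its outer end is thus joined to $o$ outside $U_Q$, which proves the second claim.

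For the first, follow a shortest path from $v\in U_Q$ to $o$. By (P1), it leaves $U_Q$ within $2s$ steps. If the exit edge is not in $X_{\ge j}$, the second claim applies. Otherwise the path descends out of a cap $H'$ with $\partial H'\subseteq X_{\ge j}$. Then $U_Q\subseteq H'$, and the rest of the path avoids $U_Q$. In both cases the exit edge lies in the face that contains $o$.

(P3) *The set $U_Q$ is a union of cells of $\mathcal P_j$ and lies in one cell of $\mathcal P_{j+q}$. Any two such sets are nested or disjoint.*

Every other cell of $\mathcal P_j$ lies in one component of $G-Q$ and contains no edge of $X_{\ge j}$. So it is contained in $U_Q$ or disjoint from it. By (P1), $U_Q$ lies within distance $2s$ of $Q$. Since $Q$ lies in a safe component, $G[U_Q]$ has no edge of $\Sigma_{j+q+u}\cup\Gamma_{j+q}$. It is also connected without using $X_{\ge j+q}$, so it lies in one cell of $\mathcal P_{j+q}$.

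Now take distinct $Q,Q'\in\mathcal Q_j$. If $Q'\subseteq\bar Q$, then $\bar Q'\subseteq\bar Q$, so $U_{Q'}$ is contained in $U_Q$ or disjoint from it. The case $Q\subseteq\bar Q'$ is symmetric. Otherwise, each of the two cells reaches $o$ while avoiding the other. From any vertex, follow a path toward $o$ until it first meets $Q\cup Q'$, and then continue to $o$ avoiding the other cell. This shows that $\bar Q\cap\bar Q'=\emptyset$, and completes the proof of (P3).

Let $\mathcal U_j$ be the family of maximal sets $U_Q$. They are disjoint, and each is a union of cells of $\mathcal P_{j-q}$, which have diameter at most $s$. Merging the cells inside each $U\in\mathcal U_j$ gives a partition that lies between $\mathcal P_{j-q}$ and $\mathcal P_{j+q}$.

By (P2), Lemma A.3 applies to each $U\in\mathcal U_j$, and the values of $\tau$ sum to at most $2|X_{\ge j}|$. Together with the monotonicity of $\Psi$, this yields

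$$
s\Big[\sum_{Q\in\mathcal Q_j}K(Q)\Big]\le s\sum_{U\in\mathcal U_j}n(U)\le\Psi(\mathcal P_{j-q})-\Psi(\mathcal P_{j+q})+8s|X_{\ge j}|. \tag{A.6}
$$

*Step 5: summing over scales.* Since $\Psi(\mathcal P_j)$ is nonincreasing in $j$ and lies in $[0,T]$, the differences in (A.6) sum to at most $2qT$. Combining (A.3)–(A.6) with Lemma A.4 gives

$$
\frac12\sum_{j=0}^J2^jm_j\le uT+2qT+9\cdot4qT\le39qT .
$$

By (A.2), the theorem holds with $\kappa=157\alpha q$. ∎

## Appendix B

*Proof of Proposition 3.1.* Put $\chi=(x,z)$ and $f=\sum_if^i$. Write the residuals as $r=\mathsf M\chi-\bar{\mathsf b}$, and let $\mathsf P$ be the positive diagonal matrix of the penalties $\rho^i$. Then (3) reads

$$
\dot\nu=r,\qquad \dot\chi=-(\nabla f(x),0)-\mathsf M^\top(\nu+\mathsf Pr).
$$

At an equilibrium, $r=0$ and $\nu^i_k$ is constant on each tree. Hence the equilibria correspond to the KKT points of (1), with $z$ determined by $x$ on each tree. In particular, an equilibrium $(\chi^\star,\nu^\star)$ exists.

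The function $V=\frac12\|\chi-\chi^\star\|^2+\frac12\|\nu-\nu^\star\|^2$ satisfies

$$
\dot V=-(x-x^\star)^\top\big(\nabla f(x)-\nabla f(x^\star)\big)-r^\top\mathsf Pr\le0,
$$

so trajectories are bounded. Where $\dot V=0$, we have $r=0$, and convexity gives $\nabla f(x)=\nabla f(x^\star)$. On an invariant subset of this set, $0=\dot r=-\mathsf M\mathsf M^\top(\nu-\nu^\star)$. Thus $\dot\chi=0$ and $\dot\nu=0$.

By LaSalle's theorem, every limit point of a trajectory is an equilibrium. Centering $V$ at such a limit point shows that the whole trajectory converges to it.

For the test costs and $\theta$ near $\theta_0$, the system is affine in the state and has a unique equilibrium. Convergence from all initial states makes its Jacobian Hurwitz. The solver is therefore regular by Remark 3.1. ∎
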